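\documentclass[11pt]{article}
\usepackage{latexsym,amsmath,amsfonts}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\e}{\varepsilon}
\begin{document}
\begin{center}
{\LARGE\textbf{Finite-time consensus for nonlinear multi-agent systems with arbitrarily switching rooted topologies}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We consider single integrators, each driven by a continuous sign-preserving function of the weighted sum of its relative states. The network may vary measurably in time, with bounded weights, provided that it always contains a spanning tree of depth at most $h$ whose weights are bounded away from zero. For every $h$, we give a necessary and sufficient condition on a finite set of functions under which all such networks built from that set reach consensus in finite time. No monotonicity, homogeneity or dwell time is assumed. The condition for $h=1$ suffices on every fixed digraph with a spanning tree, which strengthens a theorem of Shang. Under switching, the bounds $c|z|^q\le|f(z)|\le C|z|^p$ near zero, with $0<p\le q<1$, guarantee finite-time consensus exactly when $q^h<p^{h-1}$. In particular, Shang's hypotheses do not suffice under arbitrary switching.
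\end{abstract}

\bigskip
\noindent{\Large\textbf{1. Introduction}}
\smallskip

A consensus protocol is a local feedback rule that brings the states of a group of agents to a common value. Linear protocols do this asymptotically, on fixed as well as switching networks \cite{OM,RB}. Exact agreement after a finite time requires feedback that is not Lipschitz. It is then natural to ask which nonlinearities achieve it, and whether they still do so when the links change.

Cort\'es \cite{Co} obtained finite-time consensus on undirected graphs with discontinuous flows. Wang and Xiao \cite{WX} studied two continuous protocols, which apply a fractional power either to each relative state or to the weighted sum of the relative states. They treated switching only for the first. Shang \cite{Sh} replaced the powers in the second protocol by agent-dependent increasing functions satisfying a power-type inequality. That paper proves finite-time consensus on every fixed digraph with a spanning tree and leaves switching topologies open. Cao and Ren \cite{CR} handled switching digraphs with spanning trees, assuming a dwell time, for a power applied to each relative state. G\'omez-Guti\'errez et al.\ \cite{GG} considered a common function of the weighted sum, under homogeneity assumptions, on undirected graphs switching with a dwell time. Integral tests for finite-time stability are classical \cite{BB} and were applied to fixed undirected networks in \cite{LLC}. Asymptotic consensus is studied for sign-preserving nonlinearities in \cite{WE} and for switched nonlinear systems in \cite{LFM}.

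In this note we determine which finite sets of continuous sign-preserving functions make the protocol of \cite{Sh} converge in finite time on all time-varying networks that have bounded weights and always contain a uniformly weighted spanning tree. The answer depends on the depth $h$ of the trees, and it is the convergence of an explicit series. The resulting conditions become strictly stronger as $h$ grows. The weakest of them is already sufficient for fixed topologies of any depth, so the main theorem of \cite{Sh} is a special case of ours. The stronger ones reflect an effect of fast switching: agents can take turns in carrying a link and recover while they are idle. Because of this effect, the hypotheses of \cite{Sh} are insufficient even for six agents switching between two undirected paths.

Section 2 describes the model and the criterion. The main theorem is proved in Section 3. Section 4 evaluates the criterion for concrete protocols, and Section 5 concludes.

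\bigskip
\noindent{\Large\textbf{2. Problem formulation}}
\smallskip

A nonnegative matrix $\A=(a_{ij})\in\mathbb{R}^{n\times n}$ with zero diagonal defines a digraph, which has an arc of weight $a_{ij}$ from $j$ to $i$ whenever $a_{ij}>0$. Its Laplacian is $L(\A)=\mathrm{diag}(\A\mathbf{1})-\A$, where $\mathbf{1}=(1,\dots,1)^T$. Spanning trees are directed away from the root. The depth of such a tree is the largest number of arcs on a path from the root.

A topology is a measurable family $\A(t)$, $t\ge0$, of such matrices. For an integer $h\ge1$, we call it \emph{$h$-rooted, with bounds $0<a\le b$}, if for almost every $t$ the row sums of $\A(t)$ are at most $b$ and the arcs of weight at least $a$ contain a spanning tree of depth at most $h$. The tree and its root may change with $t$. For instance, any measurable switching among finitely many weighted digraphs on $n\ge2$ vertices, each having a spanning tree, is $(n-1)$-rooted.

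Let $\F$ be a nonempty finite set of functions $\mathbb{R}\to\mathbb{R}$. A \emph{network over $\F$} is a system
\begin{equation}
\dot x_i=f_i(y_i),\qquad y_i=\sum_{j=1}^na_{ij}(t)(x_j-x_i),\qquad i=1,\dots,n,\label{sys}
\end{equation}
with scalar states, any number $n$ of agents, and $f_i\in\F$. Several agents may use the same function. Solutions are locally absolutely continuous and satisfy (\ref{sys}) almost everywhere. Put
$$
m(t)=\min_ix_i(t),\qquad M(t)=\max_ix_i(t),\qquad D(t)=M(t)-m(t).
$$
The settling time of a solution is $T=\inf\{t\ge0: D=0\text{ on }[t,\infty)\}$. The network \emph{reaches consensus in finite time} if $T<\infty$ for every solution.

The theorem of \cite{Sh} asserts finite-time consensus for a fixed topology with a spanning tree under the following hypotheses.

\smallskip\noindent
\textbf{(A1)}\quad Each $f_i$ is continuous and increasing, and vanishes exactly at $0$.\\
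\textbf{(A2)}\quad There are $\beta>0$ and $0<\alpha<1$ such that $f_i(z)^2\ge\beta\big(\int_0^zf_i\big)^{\alpha}$ for all $i$ and $|z|\le\|L(\A)\|_\infty\|x(0)\|_\infty$.

\smallskip\noindent
Our standing assumption is weaker than (A1).

\smallskip\noindent
\textbf{(B)}\quad Each $f\in\F$ is continuous, and $zf(z)>0$ for $z\ne0$.

\smallskip
We next define the condition that replaces (A2). For $r>0$ and $f\in\F$, let
$$
f^{[r]}(s)=\min_{s\le z\le r}f(z)\quad(s\le r),\qquad f^{[r]}(s)=f(s)\quad(s>r).
$$
This function satisfies (B) and is nondecreasing on $(-\infty,r]$. It equals $f$ when $f$ is nondecreasing. Given $0<\e\le1/4$, define $s_0=\e r$ and, for $j\ge1$,
\begin{equation}
s_j=\e\max\big\{\zeta\in[0,s_{j-1}]:\ f^{[r]}(-\zeta)\ge-\e f^{[r]}(s_{j-1})\ \text{ for all }f\in\F\big\}.\label{rec}
\end{equation}
By continuity,
\begin{equation}
0<s_j\le\e s_{j-1},\qquad f^{[r]}(-s_j/\e)\ge-\e f^{[r]}(s_{j-1})\quad(f\in\F).\label{lev}
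\end{equation}
Moreover, if $s_j<\e s_{j-1}$, the last inequality is an equality for some $f\in\F$. Set
$$
v^+_{h,\e}(r)=\min_{f\in\F}f^{[r]}(s_{h-1}).
$$
The substitution $x\mapsto-x$ turns a network over $\F$ into a network over the reflected set $\{z\mapsto-f(-z):f\in\F\}$. Let $v^-_{h,\e}(r)$ be obtained by applying the whole construction to the reflected set. Finally, put
$$
v_{h,\e}=\min\{v^+_{h,\e},v^-_{h,\e}\},\qquad
S_{h,\e}(K)=\sum_{k=-\infty}^{K}\frac{4^k}{v_{h,\e}(4^k)}\quad(K\in\mathbb{Z}).
$$
Every term of this series is finite, so its convergence does not depend on $K$. The criterion reads as follows.

\smallskip\noindent
\textbf{(C$_h$)}\quad $S_{h,\e}(0)<\infty$ for every $\e\in(0,1/4]$.

\smallskip
\noindent\textbf{Remark 1.}\quad{\itshape Since the $s_j$ decrease, (C$_{h+1}$) implies (C$_h$). For $h=1$,
$$
v_{1,\e}(r)=\min_{f\in\F}\ \min_{\e r\le|z|\le r}|f(z)|.
$$
For nondecreasing functions, (C$_1$) is therefore the classical Osgood-type condition $\int_{-1}^1\mathrm{d}z/|f(z)|<\infty$, $f\in\F$.}

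\smallskip
\noindent\textbf{Remark 2.}\quad{\itshape If (B) holds and the inequality in (A2) holds near zero, then (C$_1$) holds. Indeed, $F(z)=\int_0^zf$ satisfies $|F'|\ge\sqrt\beta F^{\alpha/2}$. Integration gives $F(z)\ge c|z|^{2/(2-\alpha)}$, and hence $|f(z)|\ge c'|z|^{\alpha/(2-\alpha)}$, with an exponent below one. The function $z\ln^2(e+1/|z|)$ satisfies (C$_1$) but has no such lower bound. Conversely, a nondecreasing $f$ satisfying (B) and $|f(z)|\ge c|z|^q$, $0<q<1$, satisfies (A2) with $\alpha=2q/(1+q)$, because $F(z)\le zf(z)$.}

\bigskip
\noindent{\Large\textbf{3. Convergence analysis}}
\smallskip

We need two standard lemmas. The second part of Lemma 2 is a form of the Kamke--M\"uller comparison principle. We prove it because our functions need not be Lipschitz.

\smallskip
\noindent\textbf{Lemma 1.}\ \cite[Lemma 1 of the arXiv version]{WX}\quad{\itshape If the digraph of $\A$ has a spanning tree, then the kernel of $L(\A)$ is spanned by $\mathbf{1}$. If it is strongly connected, then $\omega^TL(\A)=0$ for some vector $\omega$ with positive entries.}

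\smallskip
\noindent\textbf{Lemma 2.}\quad{\itshape Consider (\ref{sys}) under (B), with bounded weights.\\
(i)\quad Solutions exist from every initial state and extend to $[0,\infty)$. Along each of them, $M$ is nonincreasing and $m$ is nondecreasing.\\
(ii)\quad Suppose that every $f_i$ is nondecreasing on $(-\infty,r]$. Let $\bar x$ be absolutely continuous on an interval, and put $\bar y=-L(\A(t))\bar x$. If $\bar y_i\le r$ and $\dot{\bar x}_i\ge f_i(\bar y_i)$ almost everywhere for all $i$, then $\max_i(x_i-\bar x_i)$ is nonincreasing on that interval for every solution $x$. In particular, solutions are unique in forward time when all $f_i$ are nondecreasing.}

\smallskip
\noindent\textbf{Proof}. The maximum or minimum of finitely many absolutely continuous functions is absolutely continuous. At almost every time, its derivative equals that of each function attaining it. We use this fact here and below.

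If $x_i=M$, then $y_i\le0$, so $\dot M\le0$ almost everywhere. Likewise $\dot m\ge0$. Solutions are thus bounded, and Carath\'eodory's existence theorem gives (i). If $i$ maximizes $x_i-\bar x_i$, then $y_i\le\bar y_i\le r$. Hence $\dot x_i-\dot{\bar x}_i\le f_i(y_i)-f_i(\bar y_i)\le0$, which gives (ii). $\Box$

\smallskip
Our main result is the following.

\smallskip
\noindent\textbf{Theorem 1.}\quad{\itshape Let $\F$ be a finite set satisfying (B), and let $h\ge1$.

\noindent(i)\quad If (C$_1$) holds, then every network over $\F$ whose topology is fixed and has a spanning tree reaches consensus in finite time.

\noindent(ii)\quad All networks over $\F$ with $h$-rooted topologies reach consensus in finite time if and only if (C$_h$) holds. More precisely, for $n$ agents and bounds $a,b$, every solution satisfies $D(t)\to0$ and
\begin{equation}
T\le\frac{8nh}{b}\,S_{h,\e}(K),\qquad\text{where }\ \e=\min\Big\{\frac a{16b},\frac1{4nh}\Big\},\quad 4^K\ge bD(0).\label{up}
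\end{equation}
Conversely, for each $\e\in(0,1/4]$ there are $n,a,b$, depending only on $\e$, $h$ and $|\F|$, such that for every $K\in\mathbb{Z}$ some $h$-rooted network over $\F$ with these parameters has a solution with
\begin{equation}
D(0)=2\cdot4^K,\qquad T\ge\frac{S_{h,\e}(K)}{2|\F|}.\label{low}
\end{equation}

\noindent(iii)\quad If (C$_h$) fails and all members of $\F$ are nondecreasing, then finite-time consensus fails for some network over $\F$ whose $h$-rooted topology takes finitely many values, has a fixed root, and switches finitely often in each bounded time interval.}

\smallskip
\noindent\textbf{Proof}. Step 1 proves (i), and Step 2 proves (\ref{up}). Steps 3 and 4 prove (\ref{low}) and (iii). The equivalence in (ii) follows from the two estimates.

\smallskip
Step 1. Suppose that the topology is fixed and has a spanning tree.

We proceed through the strongly connected components, as in \cite{WX,Sh}, but truncate the integrand of the Lyapunov function used there. Functionals of this form are known as entropies in the theory of forward-backward diffusion \cite{NP,Pl}.

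Order the components so that arcs between different components point forward. Only the first component has no incoming arc. Let $\mathcal{S}$ be a component, and let $\mathcal{U}$ be the union of the earlier ones, possibly empty. Assume that the agents of $\mathcal{U}$ have already reached agreement. From then on $y_i=0$ for $i\in\mathcal{U}$.

No arc enters $\mathcal{U}\cup\mathcal{S}$ from outside. Thus this set induces a digraph with a spanning tree, and the difference $D'$ between its largest and smallest states is nonincreasing. Let $b>0$ bound the row sums of $\A$. By Lemma 1, there is $c\in(0,b]$, depending only on $\A$ and $b$, such that
$$
cD'\le\max_{i\in\mathcal{S}}|y_i|\le bD'.
$$
Put $\e=c/(4b)$ and $u_i=f_i(y_i)$. Consider a time interval on which $r/4\le bD'\le r$, and set $\delta=v_{1,\e}(r)$. At each time in this interval, some $i\in\mathcal{S}$ has $\e r\le|y_i|\le r$, and so $|u_i|\ge\delta$.

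Let $\omega$ be the vector of Lemma 1 for the digraph induced by $\mathcal{S}$, normalized to have sum one. Define
$$
\chi(u)=\max\{-\delta,\min\{u,\delta\}\},\qquad
V=\sum_{i\in\mathcal{S}}\omega_i\int_0^{y_i}\chi(f_i(s))\,\mathrm{d}s .
$$
Then $0\le V\le r\delta$. With $\gamma_i=\sum_{j\in\mathcal{U}}a_{ij}$, we have $\dot y_i=\sum_{j\in\mathcal{S}}a_{ij}(u_j-u_i)-\gamma_iu_i$ for $i\in\mathcal{S}$. The choice of $\omega$ gives $\sum_{i,j\in\mathcal{S}}\omega_ia_{ij}\int_{u_i}^{u_j}\chi=0$. Writing $\xi_i=\chi(u_i)$ and using $0\le\chi'\le1$, we obtain
\begin{align*}
-\dot V&=\sum_{i,j\in\mathcal{S}}\omega_ia_{ij}\int_{u_i}^{u_j}\big(\chi(u)-\xi_i\big)\mathrm{d}u+\sum_{i\in\mathcal{S}}\omega_i\gamma_iu_i\xi_i\\
&\ge\frac12\sum_{i,j\in\mathcal{S}}\omega_ia_{ij}(\xi_j-\xi_i)^2+\sum_{i\in\mathcal{S}}\omega_i\gamma_i\xi_i^2=:Q(\xi).
\end{align*}
If $\mathcal{U}\ne\emptyset$, some $\gamma_i$ is positive, and $Q$ is positive definite. If $\mathcal{U}=\emptyset$, then $\sum_{i\in\mathcal{S}}\omega_iy_i=0$. In that case $\xi$ lies in the closed cone $\{\min_i\xi_i\le0\le\max_i\xi_i\}$, on which $Q$ vanishes only at the origin. Since $\|\xi\|_\infty=\delta$, both cases give $-\dot V\ge c'\delta^2$, where $c'>0$ depends only on $\A$.

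The interval therefore has length at most $r/(c'v_{1,\e}(r))$. Sum over $r=4^k$, $k\le K$, where $4^K\ge bD(0)$. It follows that $D'$ vanishes after a further time of at most $S_{1,\e}(K)/c'$. Induction over the components proves (i), with
\begin{equation}
T\le C\,S_{1,\e}(K),\label{fix}
\end{equation}
where $C$ and $\e$ depend only on $\A$ and $b$.

\smallskip
Step 2. Suppose that the topology is $h$-rooted with bounds $a,b$.

Take $\e$ as in (\ref{up}). Let $r>0$, and let $I$ be a compact time interval on which $r/4\le bD\le r$. Write $v=v_{h,\e}(r)$. We claim that
\begin{equation}
|I|\le\frac{8nh}{b}\cdot\frac rv.\label{one}
\end{equation}
At almost every time there is a spanning tree of depth at most $h$ with weights at least $a$. The state of its root is at distance at least $D/2$ from $m$ or from $M$. Let $I_+\subseteq I$ be the measurable set of times at which some such root has state at least $m+D/2$. Reflection leaves $v$ unchanged, so we may assume that $|I_+|\ge|I|/2$.

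Put $d_i=x_i-m$ and $\ell_j=2s_j/a$. For $1\le j\le h-1$, put $w_{ij}=f_i^{[r]}(s_{j-1})$, so that $w_{ij}\ge v$. The choice of $\e$ and (\ref{lev}) give
$$
\ell_0\le\frac r{8b}\le\frac D2,\qquad b\ell_j\le\frac{s_j}{\e}\le s_{j-1}\quad(j\ge1).
$$
On $I$ we have $y_i\le r$. Hence $f_i(y_i)\ge f_i^{[r]}(s)$ whenever $y_i\ge s$. Since $y_i\ge-bd_i$, (\ref{lev}) yields
\begin{equation}
d_i<\ell_j\quad\Longrightarrow\quad\dot x_i\ge-\e w_{ij}.\label{back}
\end{equation}
If in addition $a_{il}\ge a$ and $d_l\ge\ell_{j-1}$, then $y_i\ge a\ell_{j-1}-b\ell_j\ge s_{j-1}$. Thus
\begin{equation}
d_i<\ell_j,\quad a_{il}\ge a,\quad d_l\ge\ell_{j-1}\quad\Longrightarrow\quad\dot x_i\ge w_{ij}.\label{pull}
\end{equation}

Consider the function
$$
W=\frac{nh}{v}\,m+\sum_{j=1}^{h-1}\sum_{i=1}^n\frac{\min\{d_i,\ell_j\}}{w_{ij}},
$$
which does not involve the current digraph. Because $\dot m\ge0$ and $w_{ij}\ge v$, almost everywhere on $I$ we have
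\begin{equation}
\dot W\ge\frac{\dot m}{v}+\sum_{j=1}^{h-1}\ \sum_{i:\,d_i<\ell_j}\frac{\dot x_i}{w_{ij}}.\label{W}
\end{equation}
The right side has at most $nh$ terms. By (\ref{back}), each is at least $-\e$.

At almost every time in $I_+$, one of these terms is at least $1$. To see this, follow the tree along a path $i_0,i_1,\dots,i_k$, $k\le h$, from its root to an agent with $d_{i_k}=0$. We have $d_{i_0}\ge\ell_0$. Suppose first that $d_{i_j}<\ell_j$ for some $j\le\min\{k,h-1\}$. The least such $j$ is positive, and (\ref{pull}) applies with $i=i_j$ and $l=i_{j-1}$. If there is no such $j$, then $k=h$ and $d_{i_{h-1}}\ge\ell_{h-1}$. In this case $y_{i_h}\ge a\ell_{h-1}\ge s_{h-1}$, so $\dot m=\dot x_{i_h}\ge v$.

Integrating (\ref{W}), we find that $W$ increases over $I$ by at least $|I_+|-nh\e|I|\ge|I|/4$. On the other hand, $m$ and each $\min\{d_i,\ell_j\}$ increase by at most $r/b$. So $W$ increases by at most $2nhr/(bv)$, and (\ref{one}) follows. As $D$ is nonincreasing, (\ref{one}) implies $D(t)\to0$. Summing it over $r=4^k$, $k\le K$, gives (\ref{up}).

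\smallskip
Step 3. We construct a slow solution for the functions $f^{[r]}$.

Fix $\e$ and $K$. The quantity $1/v_{h,\e}(r)$ is a maximum of $2|\F|$ positive terms, and so is at most their sum. After a reflection if necessary, there is therefore $g\in\F$ such that
\begin{equation}
\sum_{r=4^k,\ k\le K}\frac r{g^{[r]}(s_{h-1})}\ge\frac{S_{h,\e}(K)}{2|\F|}.\label{dur}
\end{equation}
Here $s_{h-1}$ is computed from $r$ by (\ref{rec}), and both sides may be infinite.

Let $N=1+\lceil1/\e\rceil$. The network consists of a leader $0$, an agent $*$, and $h-1$ layers of \emph{relays}. Agents $0$ and $*$ use $g$. Each layer contains $N$ relays using $f$, for each $f\in\F$. A choice of one \emph{active} relay in each layer determines a digraph with the following arcs.
\begin{itemize}
\item A path with weights $\e/2$ runs from $0$ through the active relays of layers $1,\dots,h-1$ to $*$.
\item Each inactive relay receives an arc of weight $\e/2$ from the active relay of layer $h-1$.
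\item Each relay receives an arc of weight $N$ from $*$.
\end{itemize}
For $h=1$ there is just one arc, from $0$ to $*$. Each of these finitely many digraphs has row sums at most $N+1$. Its arcs of weight $\e/2$ form a spanning tree of depth $h$ rooted at $0$.

The leader stays at $x_0=0$. All other agents, called followers, start at $-2\cdot4^K$. Divide time into consecutive phases indexed by $r=4^K,4^{K-1},\dots$. Phase $r$ has length $r/\nu$, where $\nu=g^{[r]}(s_{h-1})$. During it, let $x$ solve the auxiliary system
\begin{equation}
\dot x_i=f_i^{[r]}(y_i).\label{aux}
\end{equation}
We shall choose the switching so that, if all followers are at most $-2r$ at the start of phase $r$, then
\begin{equation}
x_i\le-r/2\quad\text{for all followers, throughout phase }r.\label{inv}
\end{equation}
Since $-r/2=-2(r/4)$, induction then gives (\ref{inv}) in every phase.

Measure $t$ from the start of the phase. We compare $x$ with
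$$
\bar x_0=0,\qquad\bar x_*=-2r+\nu t,\qquad\bar x_i=\bar x_*+e_i(t)\quad\text{for each relay }i.
$$
For layer $j$, the switching and the offsets $e_i(t)\in[s_j,2s_j]$ are chosen as follows.
\begin{itemize}
\item If $s_j=\e s_{j-1}$, keep any one relay active, and put $e_i\equiv s_j$ in the whole layer.
\item If $s_j<\e s_{j-1}$, choose $f\in\F$ with $f^{[r]}(-s_j/\e)=-\e w_j$, where $w_j=f^{[r]}(s_{j-1})$. Activate the $N$ relays using $f$ in cyclic order, each for a time $s_j/w_j$, and call them \emph{rotating}. Their offsets are periodic. While such a relay is active, $e_i$ rises from $s_j$ to $2s_j$ with slope $w_j$. While it is inactive, $e_i$ returns to $s_j$ with slope $-w_j/(N-1)$. For the other relays of the layer, put $e_i\equiv s_j$.
\end{itemize}

We check the hypotheses of Lemma 2(ii) for (\ref{aux}). The $j$th arc of the path contributes at most $s_{j-1}$ to the entry of $\bar y$ at its endpoint. Indeed, its contribution is at most $(\e/2)2r=s_0$ for $j=1$, and at most $(\e/2)2s_{j-1}$ for $j\ge2$. In particular $\bar y_*\le s_{h-1}$, so $g^{[r]}(\bar y_*)\le\nu=\dot{\bar x}_*$.

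The active relay of layer $j$ has $\bar y_i\le s_{j-1}-Ns_j$. If $s_j=\e s_{j-1}$, this is negative, and $f_i^{[r]}(\bar y_i)\le0=\dot e_i$. Otherwise $f_i^{[r]}(\bar y_i)\le w_j=\dot e_i$.

An inactive relay of layer $j$ has
$$
\bar y_i\le s_{h-1}-Ns_j\le-(N-1)s_j\le-s_j/\e .
$$
If it is rotating, then $f_i^{[r]}(\bar y_i)\le-\e w_j\le-w_j/(N-1)=\dot e_i$. If it is not, then $f_i^{[r]}(\bar y_i)\le0=\dot e_i$.

In all cases $\bar y_i\le r$, and $\dot{\bar x}_i\ge\dot e_i$ for every relay. At the start of the phase, $x_i\le-2r\le\bar x_i$ for all followers. Lemma 2(ii) now gives $x_i\le\bar x_i\le-r+2s_0\le-r/2$, which is (\ref{inv}).

\smallskip
Step 4. We turn the trajectory of Step 3 into a solution of (\ref{sys}).

Consider a follower $i$ at a time in phase $r$. If $y_i\ge r$, put $z_i=y_i$. Otherwise, let $z_i$ be the least minimizer of $f_i$ on $[y_i,r]$. In both cases $f_i(z_i)=f_i^{[r]}(y_i)$. As $z_i$ is a nondecreasing function of $y_i$, it is measurable in time. By (\ref{inv}) we have $2(x_0-x_i)\ge r$. Hence
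$$
z_i=\lambda_iy_i+(1-\lambda_i)\,2(x_0-x_i)
$$
for a measurable $\lambda_i(t)\in[0,1]$, where we take $\lambda_i=1$ whenever $z_i=y_i$.

Multiply the weights of all arcs entering $i$ by $\lambda_i$, and then add $2(1-\lambda_i)$ to the weight of the arc from $0$ to $i$. In the new topology the input of agent $i$ is $z_i$, so $x$ solves (\ref{sys}). The row sums are still at most $N+1$. Each follower either keeps its tree arc with weight at least $\e/4$, or has an arc from the leader with weight at least $1$. The new topology is therefore $h$-rooted with $a=\e/4$ and $b=N+1$.

If the phases have finite total length, continue afterwards with any one of the digraphs of Step 3. By (\ref{inv}), $D>0$ during every phase, so (\ref{dur}) gives (\ref{low}).

Finally, let all members of $\F$ be nondecreasing. Then $z_i=y_i$, and the topology of Step 3 is unchanged. Each phase contains finitely many switches. If $S_{h,\e}(K)=\infty$, a bounded time interval meets only finitely many phases. This proves (iii). $\Box$

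\smallskip
\noindent\textbf{Remark 3.}\quad{\itshape Estimates (\ref{up}) and (\ref{low}) also characterize fixed-time consensus. For given $\F$ and $h$, the settling times of all $h$-rooted networks over $\F$ admit bounds depending only on $n,a,b$ if and only if $\sum_{k\in\mathbb{Z}}4^k/v_{h,\e}(4^k)<\infty$ for every $\e\in(0,1/4]$.}

\smallskip
\noindent\textbf{Remark 4.}\quad{\itshape A dwell time removes the dependence on depth. Let the topology switch among finitely many weighted digraphs with spanning trees, and let it be constant on each of infinitely many disjoint intervals of a common positive length. Then (C$_1$) suffices. Indeed, $D(t)\to0$ by Theorem 1(ii), and the right side of (\ref{fix}) tends to zero as $K\to-\infty$. Consensus is thus completed by the end of one of these intervals.}

\bigskip
\noindent{\Large\textbf{4. Examples}}
\smallskip

We give three examples. In the first, depth plays no role. In the second, it has an exact threshold. The third is a small undirected network in which switching destroys finite-time convergence.

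\smallskip
\noindent\textbf{Example 1.}\quad Let $\F$ satisfy (B), and suppose that there are $C,\gamma>0$ with
\begin{equation}
|f(\zeta)|\le C\,|\zeta/z|^{\gamma}\,|f(z)|\qquad(f\in\F,\ 0<|\zeta|\le|z|\le1).\label{reg}
\end{equation}
Both (\ref{reg}) and (C$_1$) hold for any finite set of functions of the forms
$$
k\,\mathrm{sign}(z)|z|^{c}+k'z,\qquad k\,\mathrm{sign}(z)|z|^{c}\max\{1,-\ln|z|\},\qquad kz\ln^2(e+1/|z|),
$$
where $k>0$, $k'\ge0$ and $0<c<1$ may vary from one function to another. The first two forms contain the two examples of \cite{Sh}. The second form is not monotone, and the third violates (A2).

\smallskip
\noindent\textbf{Claim 1.}\quad{\itshape Under (B), (\ref{reg}) and (C$_1$), every network over $\F$ whose topology is $h$-rooted for some $h$ reaches consensus in finite time.}

\smallskip
\noindent\textbf{Proof}. Given $\e$, choose $\lambda\in(0,1]$ with $C\lambda^\gamma\le\e$, and let $r\le1$. By (\ref{reg}), $|f(\zeta)|\le\e f(z)$ whenever $|\zeta|\le\lambda s_{j-1}$ and $s_{j-1}\le z\le r$. Hence $s_j\ge\e\lambda s_{j-1}$. The same holds for the reflected set. Thus $v_{h,\e}(r)\ge v_{1,\e'}(r)$ with $\e'=\e(\e\lambda)^{h-1}$. So (C$_h$) holds, and Theorem 1 applies. $\Box$

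\smallskip
\noindent\textbf{Example 2.}\quad Let $0<p\le q<1$. Consider functions that satisfy (B) and, for some $c,C>0$,
\begin{equation}
c|z|^q\le|f(z)|\le C|z|^p\qquad(|z|\le1).\label{pow}
\end{equation}
By Theorem 1(i), they give finite-time consensus on every fixed digraph with a spanning tree.

\smallskip
\noindent\textbf{Claim 2.}\quad{\itshape If $q^h<p^{h-1}$, then every $h$-rooted network whose functions satisfy (B) and (\ref{pow}) reaches consensus in finite time. If $q^h\ge p^{h-1}$, there is an odd, strictly increasing $f$ satisfying (A1), (A2) and (\ref{pow}) such that some $h$-rooted network, in which all agents use $f$, does not.}

\smallskip
\noindent\textbf{Proof}. Put $\rho=q/p$ and $\kappa=q\rho^{h-1}$. For $r\le1$, (\ref{rec}) and (\ref{pow}) give
$$
s_j\ge\e\min\big\{s_{j-1},\,(\e c/C)^{1/p}s_{j-1}^{\rho}\big\}\ge c_1s_{j-1}^{\rho},
$$
and likewise for the reflected set. Hence $v_{h,\e}(r)\ge c_2r^\kappa$, with $c_1,c_2>0$ independent of $r$. If $\kappa<1$, then (C$_h$) holds.

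Now let $\kappa\ge1$, which forces $\rho>1$. Choose $z_0\in(0,1)$ with $z_0^{q(\rho-1)}<1/2$, and put $z_{l+1}=z_l^\rho$. Then $2z_{l+1}<z_l$ and $z_{l+1}^q<z_l^q/2$. Let $f$ be odd, equal to $z^q$ for $z\ge z_0$, and linear between the consecutive nodes
$$
f(z_l)=z_l^q,\qquad f(2z_{l+1})=z_l^q/2\qquad(l\ge0).
$$
This function is continuous and strictly increasing. For $z\in[z_{l+1},z_l]$,
$$
z^q/2\le f(z)\le z_l^q=z_{l+1}^p\le z^p .
$$
So (\ref{pow}) holds, and (A2) follows from Remark 2.

Take $\F=\{f\}$ and $\e=1/4$. If $s_{j-1}\le z_l$, then $\e f(s_{j-1})<f(2z_{l+1})$, and (\ref{rec}) gives $s_j\le z_{l+1}$. For each $l$, choose $r=4^k$ with $r/4\le z_l<r$. Then $s_0\le z_l$, and therefore
$$
v_{h,\e}(r)\le f(z_{l+h-1})=z_l^{\kappa}<r .
$$
Infinitely many terms of $S_{h,\e}(0)$ thus exceed one, and (C$_h$) fails. Theorem 1 completes the proof. $\Box$

\smallskip
\noindent\textbf{Remark 5.}\quad{\itshape Take $q=2^{-h}$ and $p=q/2$, and apply Claim 2 at depths $h$ and $h+1$. This gives a single odd increasing function that satisfies (C$_h$) but not (C$_{h+1}$). Hence no two of the conditions are equivalent.}

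\smallskip
\noindent\textbf{Example 3.}\quad Let $f(z)=z^{2/3}$ for $z\ge0$ and $f(z)=-|z|^{1/3}$ for $z<0$. Agents $1,2,3$ use $f$, and agents $1',2',3'$ use $z\mapsto-f(-z)$. Both functions satisfy (A1) and (A2). The topology switches between the two undirected paths with unit weights
$$
3-1-2-2'-1'-3'\qquad\text{and}\qquad 2-1-3-3'-1'-2'.
$$

\noindent\textbf{Claim 3.}\quad{\itshape There are an initial state, a constant $c>0$, and a switching signal with finitely many switches in each bounded interval, such that $D(t)\ge ct^{-3}$ for all large $t$.}

\smallskip
\noindent\textbf{Proof}. Start from $x_i=-1/32$ and $x_{i'}=1/32$, $i=1,2,3$. By symmetry and uniqueness, $x_{i'}=-x_i$ at all times. Call agent $2$ active in the first path and agent $3$ active in the second. The middle edge then acts on the active agent as an arc of weight $2$ from a leader at $0$.

Use phases $r=4^{-3},4^{-4},\dots$ of length $r^{-1/3}/16$. With $t$ measured from the start of phase $r$, put $\bar x_1=-2r+16r^{4/3}t$ and $\bar x_i=\bar x_1+e_i$ for $i=2,3$. Switch every $(4r)^{4/3}$ units of time. Let $e_i$ oscillate between $16r^2$ and $32r^2$, with slope $(4r)^{2/3}$ while $i$ is active and slope $-(4r)^{2/3}$ otherwise.

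Then $\bar y_1=e_2+e_3\le64r^2$. The active agent has $\bar y_i\le4r$, and the inactive one has $\bar y_i\le-16r^2$. In each case $\dot{\bar x}_i\ge f(\bar y_i)$. Also $-2r\le\bar x_i\le-r+32r^2\le-r/2$. Lemma 2(ii) therefore applies in every phase, as in Step 3, and gives $D\ge r$ during phase $r$. For $r\le4^{-4}$, this phase begins no earlier than time $(4r)^{-1/3}/16$. The claim follows. $\Box$

\smallskip
For the same switching signal, the linear protocol converges exponentially \cite{OM}. A protocol that settles in finite time on each of the two graphs is thus, under switching, asymptotically slower than the linear one.

\bigskip
\noindent{\Large\textbf{5. Conclusion}}
\smallskip

For a finite set of continuous sign-preserving functions, condition (C$_h$) is necessary and sufficient for finite-time consensus of all $h$-rooted networks over that set. Series of the same form bound the worst-case settling time from above and below. The weakest condition, (C$_1$), is sufficient for fixed digraphs with a spanning tree, and this contains the theorem of \cite{Sh}. Our necessity statement concerns the whole class of networks, with any number of agents. We have not determined the exact condition for a prescribed number of agents or a prescribed family of digraphs.

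\end{document}
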